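\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\err}{err}

\title{ADMM for monotone operators: monotone step sizes do not improve
the rate $O(1/n)$ of the iterates to $o(1/n)$}
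\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Bo\c t and Csetnek proved that the primal iterates of their accelerated ADMM converge at the rate $O(1/n)$
when one operator is strongly monotone. We study this method with scalar metrics and without a forward term.
For all nonincreasing primal and nondecreasing dual step sizes whose product has a finite positive limit, we
construct one monotone inclusion on which the error is not $o(1/n)$. Its primal space is the real line and its
dual space is infinite dimensional. Within this class of step sizes, even the constant in the known estimate is
optimal. For subdifferentials, in contrast, the usual accelerated step sizes give $o(1/n)$ as soon as they
underestimate the modulus of strong convexity. The construction also shows that, for regular stable step sizes
of order $n^{-p}$ with $0\le p\le1$, the worst-case error is exactly of order $n^{-\max\{p,(1+2p)/4\}}$.
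In particular, it is of order $n^{-1/4}$ for constant step sizes.

\section{Introduction and preliminaries}\label{sec1}

Consider the monotone inclusion
\begin{equation}\label{incl}
\mbox{find } x\in\cH \mbox{ such that } 0\in Ax+(L^*\circ B\circ L)x,
\end{equation}
where $A$ and $B$ are maximally monotone operators on the real Hilbert spaces $\cH$ and $\cG$, the operator $A$
is $\gamma$-strongly monotone, and $L:\cH\to\cG$ is linear and continuous.

Bo\c t and Csetnek \cite{bc} introduced an ADMM scheme with dynamic step sizes for such problems. It contains the
accelerated primal-dual methods of \cite{cp,bchh}, and its iterates satisfy $\|x^n-x^*\|=O(1/n)$, where $x^*$
solves \eqref{incl}. Their analysis gives the same estimate for subdifferentials and for general monotone
operators.

Estimates of this kind can often be improved from $O$ to $o$ by moving a parameter away from its critical value.
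Attouch and Peypouquet \cite{ap} showed this for Nesterov's method, and Bo\c t and Nguyen \cite{bn} obtained the
residual rate $o(1/n)$ for general averaged operators. Complexity lower bounds such as those in \cite{ox,cjra}
do not exclude such an improvement, since their hard instances depend on the number of iterations. For
\eqref{incl}, the natural attempt is to compute the step sizes from a modulus $\gamma_0<\gamma$. One then has
$\sum_n n\|x^n-x^*\|^2<+\infty$, which suggests the rate $o(1/n)$.

A related question arises for constant step sizes. For the Douglas--Rachford method with one strongly convex
function, Davis and Yin \cite[Theorem 2.1]{dy} proved the distance rates $o(n^{-1/2})$ for the best iterate and
$o(n^{-1/4})$ for the whole sequence. They left open whether the first rate holds for the whole sequence. When one
function is smooth, faster last-iterate estimates for a bounded range of step sizes are given in
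\cite[Section 3]{dy}. Liu and Hu \cite{lh} recently enlarged this range for the objective values.

We show that subdifferentials and general monotone operators behave differently in both situations. Our main
result, Theorem \ref{th-main}, produces one operator $B$ for which the error reaches prescribed heights
infinitely often. It has two consequences.
\begin{itemize}
\item Let the primal step sizes be nonincreasing, the dual ones nondecreasing, and let their product tend to
$\rho\in(0,+\infty)$. Then $\limsup_n n\|x^n-x^*\|\ge(1-\eps)/(\gamma\sqrt\rho)$ on some instance with
$\|L\|=1$ whose initial primal and dual errors are at most $\eps$ and $1$ (Theorem \ref{th-noo}). As $\eps\to0$,
this matches the upper estimate for the step sizes of \cite{bc}.
\item For step sizes of order $p\in[0,1]$ which satisfy the stability condition (S) below, the worst-case error is
exactly of order $n^{-\max\{p,(1+2p)/4\}}$. A single orbit can attain this order infinitely often if and only if
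$p>1/2$ (Theorem \ref{th-p}).
\end{itemize}
For subdifferentials, the same step sizes of order $p$, with $\gamma_0<\gamma$ in (S), give the rate
$o(n^{-(1+p)/2})$ (Theorem \ref{th-var}).

The construction starts from an orbit which converges weakly but not strongly. Prescribing such an orbit and then
extending the operator goes back to Genel and Lindenstrauss \cite{gl}. The closest work is that of Bauschke and
Tung \cite{bt}, whose orbit follows a curve of unit vectors; Lemma \ref{spiral} is a quantitative variant of this
idea. The new ingredient is a repeated transfer of energy from the dual to the primal variable and back, with
almost no loss. For Nesterov-type methods, fixed instances showing that the rate $o(n^{-2})$ cannot be sharpened
were given in \cite{yang}. For the accelerated method studied here, the little-$o$ statement itself fails.

Our notation follows \cite{book}. The resolvent of $A$ is $J_A=(\id+A)^{-1}$. It is single-valued with full domain
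when $A$ is maximally monotone. The operator $A$ is $\gamma$-strongly monotone if $A-\gamma\id$ is monotone. Every
monotone subset of $\cG\times\cG$ is contained in the graph of a maximally monotone operator
\cite[Theorem 20.21]{book}. If $f$ is proper, convex and lower semicontinuous, then $\la x,a\ra\le f(x)+f^*(a)$,
with equality exactly when $a\in\partial f(x)$, or equivalently $x\in\partial f^*(a)$. For positive sequences,
$a_n\asymp b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$ as $n\to+\infty$.

\section{The accelerated ADMM scheme and its upper estimates}\label{sec2}

In this section we fix the algorithm and prove the estimates against which the lower bounds will be measured.

\subsection{Problem, algorithm and particular cases}

\begin{problem}\label{pb}
Let $\cH,\cG,A,B,L$ and $\gamma>0$ be as in \eqref{incl}. We assume that there is a primal-dual solution, that is,
a pair $(x^*,y^*)$ with $-L^*y^*\in Ax^*$ and $y^*\in B(Lx^*)$. The task is to approximate $x^*$.
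\end{problem}

\begin{algorithm}\label{alg}
Let $(\tau_k)_{k\ge1}$ and $(\sigma_k)_{k\ge1}$ be positive. Take $(x^0,y^0)\in\cH\times\cG$ and $\bar x^0=x^0$,
and set for $k\ge1$
\begin{align*}
y^k&=J_{\sigma_kB^{-1}}\big(y^{k-1}+\sigma_kL\bar x^{k-1}\big),\\
x^k&=J_{\tau_kA}\big(x^{k-1}-\tau_kL^*y^k\big),\\
\bar x^k&=x^k+\frac{\tau_{k+1}}{\tau_k}(x^k-x^{k-1}).
\end{align*}
\end{algorithm}

Our construction requires only monotone step sizes, in the following sense:
\begin{equation}\tag{M}
(\tau_k)\mbox{ is nonincreasing},\qquad(\sigma_k)\mbox{ is nondecreasing},\qquad
\sigma_k\tau_k\to\rho\in(0,+\infty).
\end{equation}
The upper estimates use a stronger stability condition: for some $\gamma_0\in[0,\gamma]$ and all $k\ge1$,
\begin{equation}\tag{S}
\sigma_k\tau_k=\rho,\qquad\rho\|L\|^2\le1,\qquad
\tau_k^{-2}\le\tau_{k+1}^{-2}\le\tau_k^{-2}+2\gamma_0\tau_k^{-1}.
\end{equation}
We say that the step sizes are \emph{of order} $p\in[0,1]$ if $\tau_k\asymp k^{-p}$ and
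$\tau_k/\tau_{k+1}=1+O(1/k)$. For example, $\tau_k=\tau_1k^{-p}$ is of order $p$, and it satisfies the last
condition in (S) when $2\gamma_0\tau_1\ge3$.

\begin{remark}\label{rem-bc}
(i) Consider \cite[Algorithm 14]{bc} with forward operator $C=0$ and with $z^0=-L^*y^0$. Denote its step sizes by
$\tilde\tau_k$, and let them be computed from a modulus $\gamma_0\in(0,\gamma]$. Suppose that its metrics are
scalar, and define $\sigma_{k+1}$ by $\tilde\tau_kLL^*+M_2^k=\sigma_{k+1}^{-1}\id$. By \cite[Remark 16]{bc}, this
method is Algorithm \ref{alg} with $\tau_k=\tilde\tau_k/\lambda$, and
\begin{equation}\label{bc-steps}
\tau_{k+1}=\frac{\tau_k}{\sqrt{1+\tau_k(2\gamma_0-\mu\lambda\tau_k)}},\qquad
\mu\ge0,\quad\lambda\ge\mu+1,\quad\mu\lambda\tau_1<2\gamma_0 .
\end{equation}
Here $k\tau_k\to1/\gamma_0$ by \cite[Theorem 19]{bc}, so these step sizes are of order $1$. The hypotheses of that
theorem make $\sigma_k\tau_k$ nondecreasing and at most $\|L\|^{-2}$. Hence (M) holds. For the choice in
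\cite[Remark 17]{bc}, which gives the methods of \cite{cp,bchh}, the product is constant and (S) holds.

(ii) For $L=\id$, $\tau_k=\tau$ and $\sigma_k=1/\tau$, Algorithm \ref{alg} is the Douglas--Rachford method, and
$x^k$ is the output of $J_{\tau A}$. Condition (S) holds with $\gamma_0=0$.
\end{remark}

\subsection{Convergence rates}

Assume (S) throughout this subsection. Replacing $A$ by $A(\cdot+x^*)+L^*y^*$ and $B$ by $B(\cdot+Lx^*)-y^*$
translates the iterates, so in the proofs we take $(x^*,y^*)=(0,0)$. Put $d^0=0$, $a^0=-L^*y^0$ and, for $k\ge1$,
\[
d^k=\frac{x^{k-1}-x^k}{\tau_k},\qquad a^k=d^k-L^*y^k,\qquad
w^k=L\bar x^{k-1}+\frac{y^{k-1}-y^k}{\sigma_k}.
\]
For $k\ge1$ we have $a^k\in Ax^k$ and $y^k\in Bw^k$, hence
\[
\Gamma_k:=\la x^k,a^k\ra+\la w^k,y^k\ra\ge\gamma\|x^k\|^2 .
\]
We use the lifting of O'Connor and Vandenberghe \cite{ov}. With $\Theta=(\rho^{-1}\id-LL^*)^{1/2}$, define in
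$\cH\times\cG$
\begin{gather*}
\bx^k=(x^k,0),\qquad\ba^k=(a^k,-\Theta y^k),\qquad\bb^k=(L^*y^k,\Theta y^k),\qquad
\bd^k=\ba^k+\bb^k=(d^k,0),\\
\be^k=\ba^{k-1}-\ba^k,\qquad\br^k=\ba^{k-1}+\bb^k=\bd^k+\be^k,\qquad\bw^k=\bx^{k-1}-\tau_k\br^k .
\end{gather*}
The map $(x,y)\mapsto Lx+\Theta y$ sends $\bw^k$ to $w^k$. Consequently $\la\bw^k,\bb^j\ra=\la w^k,y^j\ra$ for all
$j,k\ge1$. Finally, set
\[
E_k=\tau_{k+1}^{-2}\|x^k\|^2+\|\ba^k\|^2,\qquad q_k=\tau_k/\tau_{k+1}\ge1,\qquad
S_n=\sum_{k=2}^{n+1}\tau_k^{-2}.
\]
In the original coordinates, $E_0=\tau_1^{-2}\|x^0-x^*\|^2+\rho^{-1}\|y^0-y^*\|^2$.

The first bound in the next theorem is the estimate of \cite{cp,bchh,bc}. The second extends the nonergodic
estimate of \cite{dy} to variable step sizes, by an argument in the spirit of \cite{bl}.

\begin{theorem}\label{th-up}
In the setting of Problem \ref{pb}, assume {\rm(S)}. Then the iterates of Algorithm \ref{alg} satisfy
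\[
\|x^n-x^*\|^2\le E_0\min\Big\{\tau_{n+1}^2,\ \gamma^{-1}\sqrt{2/S_n}\Big\}\quad\forall n\ge1,
\qquad\|x^n-x^*\|=o\big(S_n^{-1/4}\big).
\]
\end{theorem}

\begin{proof}
Take squared norms in $\bx^k+\tau_k\ba^k=\bx^{k-1}-\tau_k\bb^k$ and use $\bx^{k-1}=\bw^k+\tau_k\br^k$ in the mixed
term on the right. This gives
$\tau_k^{-2}\|x^k\|^2+\|\ba^k\|^2+\|\br^k\|^2+2\Gamma_k/\tau_k=E_{k-1}$. By (S),
\begin{equation}\label{energy}
E_k+\|\br^k\|^2+2\Big(1-\frac{\gamma_0}{\gamma}\Big)\frac{\Gamma_k}{\tau_k}\le E_{k-1}\quad\forall k\ge1 .
\end{equation}
This proves the first bound, and also $\sum_k\|\br^k\|^2\le E_0$.

Let $k\ge2$. Since $\bw^{k+1}-\bw^k=\tau_{k+1}(q_k\be^k-\br^{k+1})$ and $\bb^{k+1}-\bb^k=\br^{k+1}-\bd^k$, the
monotonicity of $B$ yields
\[
\|\br^{k+1}\|^2\le\la\br^{k+1},\bd^k+q_k\be^k\ra-q_k\la\bd^k,\be^k\ra
\le\tfrac12\|\br^{k+1}\|^2+\tfrac12\big(\|\bd^k\|^2+q_k^2\|\be^k\|^2\big).
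\]
The strong monotonicity of $A$ gives $\la\bd^k,\be^k\ra\ge\gamma\tau_k\|d^k\|^2$. Therefore
\begin{equation}\label{res}
q_k^{-2}\|\br^{k+1}\|^2\le\|\br^k\|^2-2\gamma\tau_k\|d^k\|^2 .
\end{equation}
Thus $(\tau_k\|\br^k\|)_{k\ge2}$ is nonincreasing, and for $2\le l\le n+1$
\[
\tau_{n+1}^2\|\br^{n+1}\|^2\sum_{k=l}^{n+1}\tau_k^{-2}\le\sum_{k\ge l}\|\br^k\|^2 .
\]
Hence $\tau_{n+1}^2\|\br^{n+1}\|^2S_n$ is at most $E_0$, and it tends to $0$ because $S_n\to+\infty$. The remaining
assertions follow from
\begin{align}
\gamma\|x^n\|^2&\le\la\bx^n,\ba^n\ra+\la\bw^{n+1},\bb^{n+1}\ra\nonumber\\
&=\la\br^{n+1},\bx^n+\tau_{n+1}\ba^n\ra-\tau_{n+1}\|\br^{n+1}\|^2
\le\sqrt{2E_0}\,\tau_{n+1}\|\br^{n+1}\|.\label{dist}
\end{align}
\end{proof}

In the variational case these estimates can be improved.

\begin{theorem}\label{th-var}
In the setting of Problem \ref{pb}, let $A=\partial f$ and $B=\partial g$, with $f$ and $g$ proper, convex and
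lower semicontinuous. If the step sizes satisfy {\rm(S)} with $\gamma_0<\gamma$ and are of order $p\in[0,1]$, then
$\|x^n-x^*\|=o(n^{-(1+p)/2})$.
\end{theorem}

\begin{proof}
After the translation we have $0\in\partial f(0)$ and $0\in\partial g(0)$, and we may assume $f(0)=g(0)=0$. Then
$f,f^*,g,g^*$ are nonnegative and
\begin{equation}\label{gam}
\Gamma_k=f(x^k)+f^*(a^k)+g(w^k)+g^*(y^k).
\end{equation}
By \eqref{energy}, $\sum_k\Gamma_k/\tau_k<+\infty$, the sequence $(\ba^k)$ is bounded, and $\br^k\to0$.

\emph{The case $p=1$.} Let $m=\lfloor n/2\rfloor$. All sums in this case run over $m+1,\dots,n$. We have
$\sum\Gamma_k=o(1/n)$, hence $\sum\|x^k\|=o(1)$ by the Cauchy--Schwarz inequality. Also $\|x^k\|=O(1/k)$ by
Theorem \ref{th-up}. The Fenchel--Young inequality and \eqref{gam} give
\[
\tau_k\la\ba^k-\ba^{k-1},\bb^j\ra=\la\bw^k-\bx^k,\bb^j\ra
=\la w^k,y^j\ra+\la x^k,a^j\ra-\la x^k,d^j\ra\le\Gamma_k+\Gamma_j-\la x^k,d^j\ra .
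\]
Multiplying by $\tau_j/\tau_k=O(1)$ and summing over $m<j\le k\le n$, we get
\[
\sum_j\tau_j\la\ba^n-\ba^{j-1},\bb^j\ra\le O(n)\sum_k\Gamma_k+\sum_k\tau_k^{-1}\|x^k\|\,\|x^m-x^k\|=o(1).
\]
On the other hand, $\bb^j=\br^j-\ba^{j-1}$ and $E_{j-1}\ge E_n$. So, uniformly in $j$,
\[
2\la\ba^n-\ba^{j-1},\bb^j\ra\ge\|\ba^{j-1}\|^2-\|\ba^n\|^2-o(1)
\ge\frac{\|x^n\|^2}{\tau_{n+1}^2}-\frac{\|x^{j-1}\|^2}{\tau_j^2}-o(1).
\]
Since $\sum\tau_j\asymp1$ and $\sum\|x^{j-1}\|^2/\tau_j=o(1)$, it follows that $\|x^n\|=o(\tau_{n+1})$.

\emph{The case $p<1$.} Let $\Lambda_k=f^*(a^k)+g^*(y^{k+1})-\la\bx^k,\br^{k+1}\ra$. For $k\ge2$, the subgradient
inequalities read
\[
f^*(a^k)-f^*(a^{k-1})\le-\la\bx^k,\be^k\ra,\qquad
g^*(y^{k+1})-g^*(y^k)\le\la\bx^k-\tau_{k+1}\br^{k+1},\br^{k+1}-\bd^k\ra .
\]
Together with $\tau_{k+1}\|\br^{k+1}\|\le\tau_k\|\br^k\|$, they give
\begin{align*}
\Lambda_k-\Lambda_{k-1}&\le\la\bd^k,\tau_k\br^k+\tau_{k+1}\br^{k+1}\ra-\tau_{k+1}\|\br^{k+1}\|^2\\
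&\le2\tau_k\|d^k\|^2+\tfrac12\tau_k\|\br^k\|^2-\tau_{k+1}\|\br^{k+1}\|^2 .
\end{align*}
Set $F_k=\Lambda_k+(\gamma^{-1}+\tau_{k+1}/2)\|\br^{k+1}\|^2$. We use \eqref{res} and
$1-q_k^{-2}=O(1/k)=o(\tau_{k+1})$ to find $k_0$ such that
\[
F_k-F_{k-1}\le\Big(\frac{1-q_k^{-2}}{\gamma}-\frac{\tau_{k+1}}2\Big)\|\br^{k+1}\|^2
\le-\frac{\tau_{k+1}}4\|\br^{k+1}\|^2\quad\forall k\ge k_0 .
\]
Moreover $|F_k|=O(\Gamma_k+\Gamma_{k+1}+\|\br^{k+1}\|^2)$, so $F_k\to0$. Telescoping gives
\[
\sum_{l\ge k+2}\tau_l\|\br^l\|^2\le4F_k=O\big(\Gamma_k+\Gamma_{k+1}+\|\br^{k+1}\|^2\big)\quad\forall k\ge k_0.
\]
Divide by $\tau_k$ and sum over $k_0\le k<n$. For a constant $K$ independent of $n$,
\[
\sum_{l\le n}\Big(\tau_l\sum_{k=k_0}^{l-2}\tau_k^{-1}\Big)\|\br^l\|^2\le K+K\sum_{l\le n}\tau_l^{-1}\|\br^l\|^2 .
\]
The factor in parentheses is of order $l$, whereas $\tau_l^{-1}=o(l)$. Hence $\sum_ll\|\br^l\|^2<+\infty$. As
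$\tau_l\|\br^l\|$ is nonincreasing and $\tau_l\asymp\tau_n$ for $n/2\le l\le n$, we obtain $\|\br^n\|=o(1/n)$.
Now \eqref{dist} gives $\|x^n\|^2=o(\tau_n/n)$.
\end{proof}

\begin{remark}
For $p=1$ the margin $\gamma_0<\gamma$ is needed. Take $A=\gamma\id$, $B=0$, $x^0\ne0$, and \eqref{bc-steps} with
$\gamma_0=\gamma$. Then $x^n=x^0\prod_{k\le n}(1+\gamma\tau_k)^{-1}$ and $q_k=1+\gamma\tau_k+O(k^{-2})$, so
$\|x^n\|\asymp\tau_n$. This example disappears as soon as $\gamma_0<\gamma$. The examples of the next section exist
for every value of $\gamma/\gamma_0$.
\end{remark}

\section{Lower bounds along a single orbit}\label{sec3}

Our examples use the data
\begin{equation}\label{data}
\cH=\R,\qquad\cG=\R\times L^2(\R),\qquad Lx=(x,0),\qquad Ax=\gamma x ,
\end{equation}
so that only $B$ has to be constructed. For most indices the primal iterate will equal the solution $0$, while the
dual iterate moves along a slowly shrinking spiral in $\ker L^*$. Near selected indices $n$, energy passes to the
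primal variable and returns. This takes a large multiple of $\sqrt n$ steps, which will be too few for strong
monotonicity to dissipate much of it.

\subsection{A monotone spiral}

Fix an even function $\varphi\in C^\infty(\R)$ which is nonincreasing on $[0,+\infty)$, vanishes outside
$[-\frac12,\frac12]$, and has norm $1$ in $L^2(\R)$. Put
\[
\Phi(s)=\varphi(\cdot-s),\qquad\kappa=\varphi*\varphi,\qquad\psi=1-\kappa .
\]
Then $\la\Phi(s),\Phi(s')\ra=\kappa(s-s')$, and $\kappa(s)=0$ for $|s|\ge1$. The function $\psi$ is smooth and even,
with $\psi(0)=0$ and $\omega:=\psi''(0)=\|\varphi'\|^2>0$. For $s\ge0$,
\[
\psi'(s)=-\int_0^{+\infty}\varphi'(t)\big(\varphi(s-t)-\varphi(s+t)\big)\,dt\ge0 .
\]

\begin{lemma}\label{spiral}
There exist $s_*,c\in(0,\frac12)$, depending only on $\varphi$, with the following property. Let
$h_k,\beta_k,\nu_k>0$ for $k\ge1$. Put $s_k=\sum_{l=1}^kh_l$ and $r_k=1-\sum_{l=1}^k\beta_lh_l$ for $k\ge0$.
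Assume that for all $k\ge1$:
\begin{itemize}
\item[{\rm(a)}] $h_k\le c\beta_k$, $\beta_k\le c$ and $r_k\ge1-c$;
\item[{\rm(b)}] $\nu_{k+1}\le\nu_k$, and $\nu_{k+1}\le\nu_k/2$ whenever $\beta_{k+1}\ne\beta_k$.
\end{itemize}
Let $z^k=r_k\Phi(s_k)$ and $u^k=\nu_k(z^{k-1}-z^k)/h_k$. Then $\la u^k,z^k\ra\ge c\nu_k\beta_k$ for $k\ge1$.
Moreover, for $1\le i<k$ and $\Delta=s_k-s_i$,
\[
M_{ik}:=\la u^i-u^k,z^i-z^k\ra\ge
\begin{cases}
c(\nu_i\beta_i+\nu_k\beta_k)&\mbox{if }\Delta\ge s_*,\\
c\big(\nu_k\beta_k\Delta^2+(\nu_i-\nu_k)\Delta\big)&\mbox{if }\Delta<s_* .
\end{cases}
\]
\end{lemma}

\begin{proof}
All implied constants depend only on $\varphi$. We first choose $s_*$ small, and then $c$ small in terms of $s_*$.
Write $\Phi_k=\Phi(s_k)$. We have
\[
u^k/\nu_k=r_{k-1}(\Phi_{k-1}-\Phi_k)/h_k+\beta_k\Phi_k .
\]
By (a), $\pi_k:=\la u^k/\nu_k,\Phi_k\ra=\beta_k-r_{k-1}\psi(h_k)/h_k$ lies in $[\beta_k/2,\beta_k]$. This gives the
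first assertion.

Let $G(h)=(\psi(\Delta+h)-\psi(\Delta)-\psi(h))/h$. By Taylor's formula,
$G(h)-\psi'(\Delta)=\frac h2(\psi''(\Delta+t)-\psi''(t))$ for some $|t|\le|h|$. Since $\psi''$ is bounded and
$\psi'''(s)=O(|s|)$,
\begin{equation}\label{G}
G(h)=\psi'(\Delta)+O\big(|h|\min\{1,\Delta(\Delta+|h|)\}\big).
\end{equation}
We expand $z^i-z^k$ as $r_k(\Phi_i-\Phi_k)+(r_i-r_k)\Phi_i$ in the product with $u^i$, and as
$r_i(\Phi_i-\Phi_k)+(r_i-r_k)\Phi_k$ in the product with $u^k$. This gives $M_{ik}=\nu_iP+\nu_kQ$, where
\begin{align*}
P&=r_{i-1}r_kG(h_i)+\beta_ir_k\psi(\Delta)+(r_i-r_k)\pi_i,\\
Q&=-r_{k-1}r_iG(-h_k)+\beta_kr_i\psi(\Delta)-(r_i-r_k)\pi_k .
\end{align*}

Suppose that $\Delta\ge s_*$. By (a) and \eqref{G},
\[
P\ge r_ir_k\psi'(\Delta)+\beta_i\big(\psi(s_*)-O(c)\big),\qquad
Q\ge-r_ir_k\psi'(\Delta)+\beta_k\big(\psi(s_*)-O(c)\big).
\]
The assertion follows from $(\nu_i-\nu_k)\psi'(\Delta)\ge0$ and $\psi(s_*)>0$.

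Suppose now that $\Delta<s_*$, and put $\eps_0=s_*+c$. Since $r_i-r_k\le c\Delta$, we have
\[
P=\omega\Delta(1+O(\eps_0)),\qquad Q=-\omega\Delta(1+O(\eps_0)).
\]
If $\nu_k\le\nu_i/2$, then $M_{ik}\ge\omega\nu_i\Delta/4$, which suffices. Otherwise (b) forces
$\beta_i=\dots=\beta_k=:\beta$. Then $r_i-r_k=\beta\Delta$ and $r_{i-1}r_k-r_{k-1}r_i=\beta(h_ir_k-h_kr_i)$. We add
the first, second and third terms of $P$ and $Q$ in pairs, using \eqref{G}, (a) and $h_k\le\Delta$:
\[
P+Q=\beta\omega\Delta\Big[(h_i-h_k)+\Delta+\frac{h_k-h_i}2\Big]+O\big(\eps_0\beta\Delta(\Delta+h_i)\big).
\]
The bracket is at least $(\Delta+h_i)/2$, so $P+Q\ge\beta\omega\Delta^2/4$. We conclude by writing
$M_{ik}=(\nu_i-\nu_k)P+\nu_k(P+Q)$.
\end{proof}

\subsection{Orbits with prescribed peaks}

We call an infinite set $\cN\subseteq\N$ \emph{flat} if, for every $t>0$,
\[
\max_{|k-n|\le t\sqrt n}|\tau_k/\tau_n-1|\to0\quad\mbox{as $n\to+\infty$ in $\cN$}.
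\]
For step sizes of order $p$, every infinite set is flat. The following theorem is our main result.

\begin{theorem}\label{th-main}
Let $\gamma>0$ and $\eps\in(0,1)$, and consider the data \eqref{data}. Assume {\rm(M)}, let $\cN$ be flat, and let
$(\xi_n)_{n\in\cN}$ be positive numbers such that
\begin{equation}\label{xi}
\xi_n^2\le\tau_n/\sigma_n\ \mbox{ for all large }n\in\cN,\qquad
\xi_n^2\sqrt n/\tau_n\to0\ \mbox{ as $n\to+\infty$ in $\cN$}.
\end{equation}
Then there exist a maximally monotone operator $B$ on $\cG$ with $0\in B0$ and a unit vector $y^0\in\ker L^*$ such
that Algorithm \ref{alg}, started at $(0,y^0)$, satisfies
\[
x^n\ge(1-\eps)\xi_n\quad\mbox{for infinitely many }n\in\cN .
\]
The pair $(0,0)$ is a primal-dual solution of this instance.
\end{theorem}

\begin{proof}
Let $c$ and $s_*$ be as in Lemma \ref{spiral}. Let $K$ be the constant in \eqref{UV} below, which depends only on
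$\varphi$. Choose numbers $\delta_j\in(0,c]$ with
\[
K^2\delta_j\le c/2,\qquad\sum_{j\ge1}\big(16\delta_j^2/c+7\delta_j\big)\le\min\{c,\eps\}.
\]
We define the orbit in consecutive stages $j=1,2,\dots$

\emph{Step 1: the spiral in stage $j$.} Suppose that the earlier stages cover the indices $1,\dots,N$, where $N=0$
if $j=1$. Stage $j$ is determined by a large $n\in\cN$. In Steps 1--3, the symbols $o$ and $O$ refer to
$n\to+\infty$ in $\cN$, with $\delta=\delta_j$ and all earlier stages fixed. They are uniform in the indices
concerned. Put
\[
\xi=\xi_n,\quad h=\frac\delta{\sqrt n},\quad m=\Big\lceil\frac3h\Big\rceil,\quad\nu=\frac h{\sigma_n},\quad
\alpha=\frac{\xi^2\sigma_n}{\tau_n},\quad\chi_k=\frac{\sigma_k\tau_n}{\sigma_n\tau_k},
\]
and $I=\{n-m,\dots,n+m\}$. By (M) and \eqref{xi}, the sequence $(\chi_k)$ is nondecreasing and
\begin{equation}\label{small}
0<\alpha\le1,\qquad\nu=O(h),\qquad\xi^2=o(\nu),\qquad\xi=O(\tau_n).
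\end{equation}
The stage consists of the indices $N<k\le n+m$. For these we set
\[
(\nu_k,\beta_k)=
\begin{cases}
(4\nu,\ 4h/c)&\mbox{if }N<k<n-m,\\
\big(\nu(1-(\chi_k-1)/\delta),\ \delta\big)&\mbox{if }k\in I,
\end{cases}
\qquad h_k=\nu_k\sigma_k .
\]
We define $s_k,r_k,z^k,u^k$ as in Lemma \ref{spiral}; thus $u^k=(z^{k-1}-z^k)/\sigma_k$.

By flatness and (M), each of $\tau_k/\tau_n$, $\sigma_k/\sigma_n$, $\chi_k$, $\nu_k/\nu$ and $h_k/h$ is $1+o(1)$ on
$I$. In particular, $s_n-s_{n-m}$ and $s_{n+m}-s_n$ tend to $3$. For $N<k<n-m$ we have $h_k\le4h=c\beta_k$. For
large $n$, the stage therefore contributes at most $16\delta^2/c+7\delta$ to $\sum_k\beta_kh_k$. Since $h\to0$ and
$\nu\to0$, conditions (a) and (b) hold for large $n$, including at the junction with the previous stage. We also
have $r_k\ge1-\eps$.

\emph{Step 2: the scalar sequences.} Start from $x^0=d^0=\eta^0=0$. For $k$ in stage $j$ put
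\begin{gather*}
U_k=\la z^k,\Phi(s_n)\ra,\qquad V_k=\la u^k,\Phi(s_n)\ra,\qquad x^k=\xi U_k,\\
d^k=\frac{x^{k-1}-x^k}{\tau_k},\qquad\eta^k=d^k-\gamma x^k,\qquad
\zeta^k=x^{k-1}-\tau_kd^{k-1}+\frac{\eta^{k-1}-\eta^k}{\sigma_k}.
\end{gather*}
Notice that $x^n=\xi r_n\ge(1-\eps)\xi_n$. Call $k$ \emph{active} if $|s_k-s_n|\le3/2$. The function $\kappa$
vanishes outside $(-1,1)$, and all increments $h_l$ are smaller than $1/4$. Hence $U_k=V_k=\eta^k=\zeta^k=0$ when
$k$ is not active.

Let $I_0=\{k\in I:|s_k-s_n|\le2\}$. For large $n$, this set contains the active indices of the stage, and
$k-2\in I$ for all $k\in I_0$. For $i<k$ in $I_0$ write
\[
\Delta=s_k-s_i,\qquad D=\nu\Delta+\nu_i-\nu_k,\qquad[U]=U_i-U_k,
\]
and use the same bracket for other sequences. On $I$ we have $U_k=\Upsilon(s_k)$, where
\[
\Upsilon(s)=\big(r_n-\delta(s-s_n)\big)\kappa(s-s_n).
\]
This function and its first two derivatives are bounded in terms of $\varphi$ alone. By the mean value theorem,
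$V_k=-\nu_k\Upsilon'(t_k)$ for $k\in I_0$, with $t_k\in[s_{k-1},s_k]$. For large $n$ we have
$t_k-t_i\le\Delta+h_i\le3\Delta$ and $\nu_k\le2\nu$. So there is $K$, depending only on $\varphi$, such that on $I_0$
\begin{equation}\label{UV}
|U_k|\le1,\qquad|V_k|\le K\nu,\qquad|[U]|\le K\Delta,\qquad|[V]|\le KD .
\end{equation}

Write $\xi\eta^k=\alpha V_k+e_k$ and $\zeta^k/\xi=U_k+e'_k$. The definitions give
\[
e_k=\alpha(\chi_k-1)V_k-\gamma\xi^2U_k,\qquad
e'_k=(\tau_k-\sigma_k^{-1})\frac{d^k-d^{k-1}}\xi-\gamma V_k .
\]
Since $\nu|[\chi]|=\delta(\nu_i-\nu_k)$, we obtain from \eqref{small} and \eqref{UV}
\begin{equation}\label{e1}
e_k=o(\nu),\qquad|[e]|\le K\delta(\nu_i-\nu_k)+o(D).
\end{equation}
Both $d^k/\xi$ and $d^{k-1}/\xi$ are of the form $-(h/\tau_n)(\Upsilon'(s_k)+o(1))$. Furthermore,
$\tau_k-\sigma_k^{-1}=O(\tau_n)$ and $V_k=-\nu(\Upsilon'(s_k)+o(1))$. Hence $e'_k=\gamma\nu\Upsilon'(s_k)+o(h)$.
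As $\Delta\ge h_k\ge h/2$, this implies
\begin{equation}\label{e2}
e'_k=o(1),\qquad[e']=O(h\Delta)+o(h)=o(\Delta).
\end{equation}
By \eqref{small} we also have $\xi=o(1)$ and $d^k=O(h)$. Thus $\zeta^k=o(1)$ and $\eta^k=o(1)$ throughout the stage.

\emph{Step 3: the choice of $n$.} If $i$ and $k$ belong to the same stage, put
$R_{ik}=\zeta^i\eta^k-\alpha U_iV_k$, with the value of $\alpha$ for that stage. Otherwise put
$R_{ik}=\zeta^i\eta^k$. In either case $R_{ik}=0$ unless both indices are active. We claim that, for large $n$,
\begin{equation}\label{R1}
|R_{ik}|,\ |R_{ki}|\le\tfrac c4\nu_i\beta_i\qquad\mbox{for all $1\le i\le k$ with $k$ in stage $j$},
\end{equation}
and
\begin{equation}\label{R2}
|R_{ii}+R_{kk}-R_{ik}-R_{ki}|\le c\big(\nu_k\delta\Delta^2+(\nu_i-\nu_k)\Delta\big)
\qquad\mbox{for all $i<k$ in $I_0$}.
\end{equation}
For the finitely many $i\le N$, \eqref{R1} follows from $\zeta^k,\eta^k=o(1)$. If $i$ and $k$ are active indices of
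stage $j$, then $R_{ik}$ and $R_{ki}$ are $o(\nu)$ by \eqref{UV}--\eqref{e2}, while
$\nu_i\beta_i=\nu\delta(1+o(1))$. This proves \eqref{R1}. The left-hand side of \eqref{R2} is
\[
\big|[\zeta][\eta]-\alpha[U][V]\big|=\big|[U][e]+[e'](\alpha[V]+[e])\big|
\le K^2\delta(\nu_i-\nu_k)\Delta+o(\Delta D),
\]
so \eqref{R2} follows from $K^2\delta\le c/2$. We now fix $n=n_j\in\cN$ so large that all requirements of
Steps 1--3 are met, and we denote the corresponding $\alpha$ by $\alpha_j$. This completes stage $j$.

\emph{Step 4: the operator $B$.} The vectors $\ell_j=\Phi(s_{n_j})$ are orthonormal. Each $\ell_j$ is orthogonal to
$z^0$, and to $z^k$ and $u^k$ for all $k$ outside stage $j$. Let $T$ be the linear continuous operator on $L^2(\R)$
which multiplies $\ell_j$ by $\sqrt{1-\alpha_j}$ and is the identity on the orthogonal complement of all the
$\ell_j$. Then
\[
\la Tu,Tz\ra=\la u,z\ra-\sum_j\alpha_j\la u,\ell_j\ra\la z,\ell_j\ra .
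\]
Define $y^k=(\eta^k,Tz^k)$ for $k\ge0$ and $w^k=(\zeta^k,Tu^k)$ for $k\ge1$. It follows that
\begin{align*}
\la w^k,y^k\ra&=\la u^k,z^k\ra+R_{kk},\\
\la w^i-w^k,y^i-y^k\ra&=M_{ik}+R_{ii}+R_{kk}-R_{ik}-R_{ki}\qquad(1\le i<k).
\end{align*}
The first expression is nonnegative by Lemma \ref{spiral} and \eqref{R1}. The same holds for the second when
$s_k-s_i\ge s_*$. Suppose that $s_k-s_i<s_*$. If neither index is active, the second expression equals
$M_{ik}\ge0$. If one of them is active, then both lie in the set $I_0$ of the same stage, because $s_*<1/2$. In this
case Lemma \ref{spiral} and \eqref{R2} apply.

Thus $\{(0,0)\}\cup\{(w^k,y^k):k\ge1\}$ is a monotone set. Let $B$ be a maximally monotone operator whose graph
contains it. With $\bar x^k=x^k-\tau_{k+1}d^k$, the definitions give for all $k\ge1$
\[
y^k+\sigma_kw^k=y^{k-1}+\sigma_kL\bar x^{k-1},\qquad(1+\gamma\tau_k)x^k=x^{k-1}-\tau_kL^*y^k .
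\]
Since $w^k\in B^{-1}y^k$, the sequence $(x^k,y^k)$ is the orbit of Algorithm \ref{alg} started at $x^0=0$ and
$y^0=(0,\varphi)$. By Step 2, $x^{n_j}\ge(1-\eps)\xi_{n_j}$ for every $j$.
\end{proof}

\subsection{Optimality of the rates}

The first consequence requires neither (S) nor any regularity of the step sizes beyond (M).

\begin{theorem}\label{th-noo}
Let $\gamma>0$ and $\eps\in(0,1)$, and assume {\rm(M)}. For the data \eqref{data} there exist a maximally monotone
$B$ with $0\in B0$ and a starting point with $|x^0|\le\eps$ and $\|y^0\|\le1$ such that
\[
\limsup_{n\to+\infty}\,n|x^n|\ge\frac{1-\eps}{\gamma\sqrt\rho}.
\]
\end{theorem}

\begin{proof}
Suppose first that $\limsup_n\gamma n\tau_n<1$. Take $B=0$, $y^0=0$ and $x^0=\eps$. Then
$x^n=\eps\prod_{k\le n}(1+\gamma\tau_k)^{-1}$ is bounded below by a positive multiple of $n^{-q}$ for some $q<1$.
Hence $nx^n\to+\infty$.

Otherwise there is a sequence of integers $N\to+\infty$ along which $\liminf\gamma N\tau_N\ge1$. Along it,
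$\log(\tau_1/\tau_N)=O(\log N)$. Consider $\lfloor N^{1/6}\rfloor$ adjacent intervals of length
$2\lceil N^{2/3}\rceil$, the last of which ends at $N$. On one of them, the nonincreasing sequence $\log\tau_k$
decreases by $O(N^{-1/6}\log N)$. Let $n$ be the midpoint of this interval. Then $n/N\to1$ and $\tau_n\ge\tau_N$.
These midpoints form a flat set $\cN$, along which $\liminf\gamma n\tau_n\ge1$. The numbers
$\xi_n=(1-\eps/2)/(\gamma n\sqrt\rho)$ satisfy \eqref{xi} on $\cN$. It remains to apply Theorem \ref{th-main} with
$\eps/2$.
\end{proof}

For the step sizes \eqref{bc-steps} with $\gamma_0=\gamma$ and $\sigma_k\tau_k=\rho\le1$, Theorem \ref{th-up} bounds
the same upper limit by $\gamma^{-1}(\rho^{-1}+\eps^2\tau_1^{-2})^{1/2}$. Letting $\eps\to0$, we see that the
constant $1/(\gamma\sqrt\rho)$ is the best possible under (M).

Next we show that both bounds in Theorem \ref{th-up} are sharp. Fix $\gamma$ and the step sizes. Let $\err_n$ be
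the supremum of $\|x^n-x^*\|$ over all instances of Problem \ref{pb} and all starting points with
\begin{equation}\label{class}
\|L\|\le1,\qquad x^0=x^*,\qquad\|y^0-y^*\|\le1 .
\end{equation}

\begin{theorem}\label{th-p}
Let the step sizes satisfy {\rm(S)} with $\rho\le1$ and be of order $p\in[0,1]$. Then
\[
\err_n\asymp n^{-\max\{p,(1+2p)/4\}}\qquad(n\to+\infty).
\]
Moreover, the following statements hold in the class \eqref{class}.
\begin{itemize}
\item[{\rm(i)}] Let $p>1/2$. Every orbit satisfies $\|x^n-x^*\|\le\tau_n/\sqrt\rho$. For every $\eps\in(0,1)$, some
orbit satisfies $\|x^n-x^*\|\ge(1-\eps)\tau_n/\sqrt\rho$ for infinitely many $n$.
\item[{\rm(ii)}] Let $p\le1/2$. Every orbit satisfies $\|x^n-x^*\|=o(n^{-(1+2p)/4})$. For every positive sequence
$\eps_n\to0$, some orbit satisfies $\|x^n-x^*\|\ge\eps_nn^{-(1+2p)/4}$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}
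All upper bounds follow from Theorem \ref{th-up}, since $E_0\le1/\rho$ and $S_n\asymp n^{1+2p}$. For (i), apply
Theorem \ref{th-main} with $\xi_n=\tau_n/\sqrt\rho$. This choice satisfies \eqref{xi} because $\tau_n\sqrt n\to0$.

Put $b_n=n^{-\max\{p,(1+2p)/4\}}$. Every positive sequence which is $o(b_n)$ along an infinite set satisfies
\eqref{xi} along that set. For (ii), apply Theorem \ref{th-main} with $\xi_n=2\eps_nb_n$ and $\eps=1/2$.

Finally, suppose that $\err_n/b_n\to0$ along an infinite set $\cN$. Theorem \ref{th-main}, with
$\xi_n=2\err_n+b_n/n$ and $\eps=1/2$, gives an orbit in the class \eqref{class} with $x^n>\err_n$ for some $n$. This
contradiction proves $\liminf_n\err_n/b_n>0$.
\end{proof}

\begin{remark}\label{rem-id}
(i) The examples can also be realized with $L=\id$. Take $\cH=\cG$ and $A=\gamma\id+N_X$, where $N_X$ is the normal
cone operator of $X=\R\times\{0\}$. Then $J_{\tau A}$ is $(1+\gamma\tau)^{-1}$ times the projection onto $X$, so the
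primal iterates are $(x^k,0)$ and the dual iterates are unchanged. By Remark \ref{rem-bc}, the rate $o(1/n)$
therefore fails for every choice of parameters in \cite[Theorem 19]{bc} in which the $M_2^k$ are multiples of the
identity. This includes the three choices in \cite[Remark 20]{bc}, and in particular the accelerated classical ADMM.

(ii) Let the step sizes be constant. In the examples of Theorem \ref{th-main}, the resolvent $J_{\tau A}$ is
linear, $x^0=0$ and $J_{\tau A}L^*y^0=0$. Hence
\[
\bar x^k=J_{\tau A}\big(\bar x^{k-1}-\tau L^*(2y^k-y^{k-1})\big)\quad\forall k\ge1 .
\]
So $(\bar x^{k-1},y^k)$ is an orbit of the basic scheme \cite[Algorithm 3]{bc} with penalty $\sigma$,
$M_1^k=\tau^{-1}\id-\sigma L^*L$ and $M_2^k=0$; see \cite[Remark 5]{bc}. At the peaks we have $x^{n-1}\le\xi_n$,
hence $\bar x^n\ge(1-2\eps)\xi_n$. The lower bound with exponent $1/4$ thus applies to that scheme as well. For
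$L=\id$ and $\sigma\tau=1$, it is the classical ADMM.
\end{remark}

\begin{remark}
For the unrelaxed Douglas--Rachford method of Remark \ref{rem-bc}(ii), the question of Davis and Yin has two
answers, each valid for every step size. For subdifferentials, the whole sequence has the best-iterate rate
$o(n^{-1/2})$ by Theorem \ref{th-var}. For monotone operators, the rate $o(n^{-1/4})$ cannot be improved, by
Theorem \ref{th-p}(ii) and Remark \ref{rem-id}(i).
\end{remark}

\begin{remark}
Our lower bounds concern the iterates themselves; they are not complexity bounds for arbitrary methods. Under (S)
with $\gamma_0<\gamma$, inequality \eqref{energy} gives $\sum_k\|x^k-x^*\|^2/\tau_k<+\infty$. For step sizes of order
$p$, the best of the first $n$ iterates therefore has error $o(n^{-(1+p)/2})$ on every instance. The examples of
Theorem \ref{th-main} use an infinite dimensional dual space, and $B$ depends on the step sizes, which are fixed in
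advance. We have not treated nonmonotone or adaptive step sizes.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ap} H. Attouch, J. Peypouquet, \emph{The rate of convergence of Nesterov's accelerated forward-backward
method is actually faster than $1/k^2$}, SIAM J. Optim. 26, 1824--1834, 2016.

\bibitem{book} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert
Spaces}, Springer, New York, 2011.

\bibitem{bt} H.H. Bauschke, Tran Thanh Tung, \emph{Ces\`aro means of firmly nonexpansive iterates need not converge
strongly}, arXiv:2605.25491, 2026.

\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, \emph{ADMM for monotone operators: convergence analysis and rates},
Adv. Comput. Math. 45, 327--359, 2019. Statement numbers refer to the arXiv version of May 2017.

\bibitem{bchh} R.I. Bo\c t, E.R. Csetnek, A. Heinrich, C. Hendrich, \emph{On the convergence rate improvement of a
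primal-dual splitting algorithm for solving monotone inclusion problems}, Math. Program. 150, 251--279, 2015.

\bibitem{bn} R.I. Bo\c t, D.-K. Nguyen, \emph{Fast Krasnosel'ski\u{\i}--Mann algorithm with a convergence rate of
the fixed point iteration of $o(1/k)$}, SIAM J. Numer. Anal. 61, 2813--2843, 2023.

\bibitem{bl} H. Br\'ezis, P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math. 29, 329--345, 1978.

\bibitem{cp} A. Chambolle, T. Pock, \emph{A first-order primal-dual algorithm for convex problems with applications
to imaging}, J. Math. Imaging Vision 40, 120--145, 2011.

\bibitem{cjra} G.M. Chari, U. Jang, E.K. Ryu, B. A\c{c}{\i}kme\c{s}e, \emph{Optimal acceleration for proximal
minimization of the sum of convex and strongly convex functions}, preprint, 2026.

\bibitem{dy} D. Davis, W. Yin, \emph{Faster convergence rates of relaxed Peaceman--Rachford and ADMM under
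regularity assumptions}, Math. Oper. Res. 42, 783--805, 2017; arXiv:1407.5210.

\bibitem{gl} A. Genel, J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math. 22, 81--86, 1975.

\bibitem{lh} K. Liu, J. Hu, \emph{Sharp last-iterate objective bounds for Douglas--Rachford splitting},
arXiv:2612.01305, 2026.

\bibitem{ov} D. O'Connor, L. Vandenberghe, \emph{On the equivalence of the primal-dual hybrid gradient method and
Douglas--Rachford splitting}, Math. Program. 179, 85--108, 2020.

\bibitem{ox} Y. Ouyang, Y. Xu, \emph{Lower complexity bounds of first-order methods for convex-concave bilinear
saddle-point problems}, Math. Program. 185, 1--35, 2021.

\bibitem{yang} Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, T. Wu, \emph{No universal remainder rate for
Chambolle--Dossal acceleration}, arXiv:2609.31557, 2026.

\end{thebibliography}

\end{document}
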